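\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\wth}{\widehat\theta_n^{\,a}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}

\title{Dimension thresholds for minimum cumulative power divergence estimation of Frank, Gumbel and Clayton copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Okhrin and Zografos estimate a copula parameter by minimizing a cumulative power divergence with respect to Lebesgue measure, and prove consistency and asymptotic normality in fixed dimension. We determine how far these conclusions extend when the dimension $m$ grows with the sample size $n$. The models are correctly specified Frank, Gumbel and Clayton families on compact intervals of positive dependence, fitted with known margins or with ranks. For a fixed power and true parameter $\theta_0$, the consistency threshold is $n=m^{\max(1,1/\theta_0)+o(1)}$ for Clayton, $\log n=m^{1/\theta_0+o(1)}$ for Gumbel, and $\log n\sim D_1m$ for Frank, where $D_1$ is an explicit relative entropy. For Frank, the sandwich normal limit has a strictly larger threshold. Raising the power $a$ lowers the Frank consistency threshold to $\log n\sim(2-\pi^2/6)m/a$, provided $a\to\infty$, $a=o(m)$ and, with ranks, $a=o(n)$. A suitable power makes the rank-based Frank estimator consistent when $m=o(n\log n)$. When $m/(n\log n)\to\infty$, no deterministic sequence of powers bounded away from zero is consistent at two different interior parameter values. Finally, the empirical-copula-weighted estimator of Eguchi and Kato with a fixed power is consistent for Frank as soon as $\log n/\sqrt m\to\infty$.
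\end{abstract}

\section{Introduction}\label{sec:intro}

A copula model can be fitted by comparing its distribution function with the empirical one. This is attractive when the dimension $m$ is large. The distribution functions of the common Archimedean families remain elementary, while their densities involve derivatives of order $m$. However, most lower orthants of a high-dimensional cube have very small probability. A criterion built from them may therefore be decided by a few observations.

Minimum distance estimation of copulas in fixed dimension was studied by \citet{tsukahara2005}. \citet{eguchikato2025} introduced power losses, modelled on the density power divergence of \citet{basu1998}, and integrated them against the empirical copula. \citet{oz2026} integrate the power loss against a fixed measure, which for copulas is Lebesgue measure on the cube. For fixed dimension and fixed power $a>0$, they obtain consistent local solutions with a sandwich normal limit. They simulate the bivariate Frank, Gumbel and Clayton families, and name higher-dimensional integration and data-driven powers among the topics left open.

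The present paper locates the dimension at which their estimator stops being consistent, for each of these three families. With a fixed power, the required sample size is polynomial in $m$ for Clayton, stretched exponential for Gumbel and exponential for Frank. The Frank family is the hardest case, and we treat it in most detail. We find a second threshold for asymptotic normality, quantify the gain from letting the power grow, and show that with ranks this gain ends at dimension $n\log n$. These failures are caused by the criterion: inverting Kendall's tau for the first two coordinates is $\sqrt n$-consistent whatever the dimension.

The closest probabilistic work concerns sums of exponentially many independent products. Such sums have one critical point for the law of large numbers and another for the central limit theorem. This is known from the random energy model \citep{derrida1981,bovier2002} and its extensions \citep{benarous2005,cranston2005}. The first critical point is also the relative entropy rule for importance sampling of \citet{chatterjee2018}. We take this mechanism, and the use of fractional moments, from that literature. The additional work here concerns the global minimizer of a nonlinear criterion, the dependence between rows created by ranking, and uniformity over unbounded powers.

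On the statistical side, \citet{hofert2012} observed in simulations that estimation by Blomqvist's beta, which also uses orthant probabilities, can perform very poorly at $m=100$. \citet{bucherpakzad2024} give a high-dimensional theory for the empirical copula process. It concerns margins of fixed order, and so does not cover a criterion involving all coordinates at once. We know of no earlier consistency or normality threshold for the present estimators in growing dimension.

Section~\ref{sec:criterion} fixes the framework. Section~\ref{sec:frank} states the results for the Frank family. Section~\ref{sec:other} treats the other two families and the weighting of \citet{eguchikato2025}. Section~\ref{sec:conclusion} lists what remains open. Appendix~\ref{sec:proofs} contains all proofs.

\section{The cumulative criterion in growing dimension}\label{sec:criterion}

\subsection{The three families}

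Each family has the form $C_\theta(\bu)=\psi_\theta\{\sum_{j=1}^m\psi_\theta^{-1}(u_j)\}$, where $\psi_\theta(t)=\E e^{-tW}$ for a positive variable $W$, called the frailty. With $p_\theta=1-e^{-\theta}$, the generators are as follows.
\begin{center}
\begin{tabular}{@{}llll@{}}\toprule
Family & Range & $\psi_\theta(t)$ & Law of $W$\\\midrule
Frank & $\theta>0$ & $-\theta^{-1}\log(1-p_\theta e^{-t})$ & $P(W=k)=p_\theta^k/(k\theta)$, $k\geq1$\\
Gumbel & $\theta>1$ & $\exp(-t^{1/\theta})$ & positive stable\\
Clayton & $\theta>0$ & $(1+t)^{-1/\theta}$ & gamma with shape $1/\theta$\\\bottomrule
\end{tabular}
\end{center}
In each family $C_\theta(\bu)$ is nondecreasing in $\theta$. This is standard for $m=2$ \citep{nelsen2006} and extends to every $m$ by associativity.

\subsection{Estimator and asymptotic framework}

The following conditions are in force throughout.
\begin{description}
\item[(C1)] The parameter set $\Theta=[\theta_-,\theta_+]$ is a fixed compact interval in the stated range. The true value $\theta_0$ is a fixed interior point. A subscript $0$ denotes evaluation at $\theta_0$.
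\item[(C2)] The vectors $\bU_1,\ldots,\bU_n$ are independent with distribution function $C_0$ on $[0,1]^m$, and $m=m_n\to\infty$ as $n\to\infty$.
\item[(C3)] All powers satisfy $a\geq a_0$, where $a_0>0$ is fixed.
\end{description}
With known margins put $Y_{ij}=U_{ij}$. With ranks put $Y_{ij}=\widehat U_{ij}=R_{ij}/(n+1)$, where $R_{ij}$ is the rank of $U_{ij}$ in column $j$. Let $C_n$ be the empirical distribution function of the rows of $(Y_{ij})$. We write $C_n^*$ and $\widehat C_n$ when the two cases must be distinguished. The estimator $\wth$ of \citet{oz2026} is any measurable global minimizer over $\Theta$ of
\begin{equation}\label{eq:V}
V_n^a(\theta)=\int_{[0,1]^m}\Bigl\{C_\theta(\bu)^{1+a}-\Bigl(1+\frac1a\Bigr)C_\theta(\bu)^aC_n(\bu)\Bigr\}\,d\bu .
\end{equation}
For $a=1$ it minimizes the Cram\'er--von Mises distance $\int(C_n-C_\theta)^2d\bu$. Integrals are exact, so quadrature error plays no part. Unless stated otherwise, each result covers both known margins and ranks.

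\section{Consistency and asymptotic normality for the Frank family}\label{sec:frank}

Define a distribution function and a survival function on $[0,1]$ by
\begin{equation}\label{eq:GS}
G_\theta(x)=\frac{1-e^{-\theta x}}{1-e^{-\theta}},\qquad
S_{\theta,a}(x)=\frac{\int_x^1G_\theta(y)^a\,dy}{\int_0^1G_\theta(y)^a\,dy}.
\end{equation}
Put $h=S_{\theta_0,a}/\int S_{\theta_0,a}\,dG_0$ and $\kappa(q)=\log\int h^q\,dG_0$. The critical constants are
\begin{equation}\label{eq:D}
D_1(a)=\kappa'(1)=\int h\log h\,dG_0,\qquad \sigma(a)=\kappa(2),\qquad D_2(a)=2\kappa'(2)-\kappa(2).
\end{equation}
Since $\kappa$ is strictly convex and $\kappa(0)=\kappa(1)=0$, we have $0<D_1(a)<\sigma(a)<D_2(a)$.

\begin{theorem}[Consistency threshold]\label{thm:cons}
Consider the Frank family and fix $\eta\in(0,1)$. With ranks, restrict all powers in \textup{(i)} and \textup{(ii)} to $a\leq\bar a_n$, for a given sequence $\bar a_n=o(n)$.
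\begin{enumerate}
\item[(i)] If $a=a_n=o(m)$ is deterministic and $\log n\geq(1+\eta)mD_1(a)$, then $\wth\toP\theta_0$.
\item[(ii)] There is $\varepsilon>0$ such that, with probability tending to one, $\wth\leq\theta_0-\varepsilon$ simultaneously for all powers $a$ satisfying $\log n\leq(1-\eta)mD_1(a)$.
\item[(iii)] For every $\theta_0$, $aD_1(a)\to2-\pi^2/6$ as $a\to\infty$.
\end{enumerate}
\end{theorem}

Part (ii) is simultaneous in $a$, so it also excludes every data-driven choice among those powers. The reason for the threshold is that observation $i$ enters~\eqref{eq:V} at $\theta_0$ essentially through the product $\prod_jh(Y_{ij})$. The mean of this product comes from rows of probability about $e^{-mD_1(a)}$. A smaller sample contains no such row, and the criterion interprets their absence as weaker dependence.

For the limit law, put $s_\theta=\partial_\theta\log C_\theta$, $w_\theta=C_\theta^as_\theta$ and
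\[
I=\int C_0^{1+a}s_0^2\,d\bu,\qquad \varphi(\bx)=\int_{\bu\geq\bx}w_0(\bu)\,d\bu .
\]
With known margins, the sandwich variance of \citet[Proposition~3]{oz2026} is $\Sigma_m=I^{-2}\operatorname{Var}\varphi(\bU_1)$. With ranks, $\varphi(\bx)$ is replaced in this formula by
\begin{equation}\label{eq:rankif}
\varphi(\bx)-\sum_{j=1}^m\int w_0(\bu)\,\frac{\partial C_0(\bu)}{\partial u_j}\,\ind(x_j\leq u_j)\,d\bu .
\end{equation}

\begin{theorem}[Normality threshold]\label{thm:norm}
Consider the Frank family with a fixed power $a$. Then $\Sigma_m\asymp m^{-2}e^{m\sigma(a)}$. Suppose that $m^{-1}\log n\to\rho\in(D_1(a),\infty]$. Then $\wth-\theta_0=O_P(e^{-cm})$ for some $c>0$, and
\[
\sqrt{n/\Sigma_m}\,(\wth-\theta_0)\overset{\mathcal L}{\longrightarrow}
\begin{cases}N(0,1),&\rho>D_2(a),\\ 0,&\rho<D_2(a).\end{cases}
\]
\end{theorem}

Thus, for $D_1(a)<\rho<\sigma(a)$, the sandwich standard error diverges although the estimator converges exponentially fast. To indicate the scale, take $a=1$ and let $\theta_0\downarrow0$. Then $h(x)\to\frac32(1-x^2)$, and
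\[
D_1\to\log6-\tfrac53\approx0.125,\qquad \sigma\to\log\tfrac65\approx0.182,\qquad D_2\to\log30-\tfrac{47}{15}\approx0.268 .
\]
At $m=100$, the leading terms $e^{mD_1}$ and $e^{mD_2}$ are about $3\times10^5$ and $4\times10^{11}$.

Theorem~\ref{thm:cons} suggests a power of order $m/\log n$. A large power concentrates the criterion where each $1-u_j$ is of order $1/a$, whereas ranks have resolution $1/n$. The next result shows that this conflict sets the limit of the rank-based method.

\begin{theorem}[The largest dimension reachable by tuning]\label{thm:barrier}
Consider the Frank family.
\begin{enumerate}
\item[(i)] Let $a_n=m/\log n+\log m$. With known margins the estimator is consistent at every interior $\theta_0$. With ranks the same holds if $m=o(n\log n)$.
\item[(ii)] If $m/(n\log n)\to\infty$, then for every deterministic sequence $a_n\geq a_0$, the rank-based estimator is consistent at no more than one interior point of $\Theta$.
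\end{enumerate}
\end{theorem}

Part (ii) places no upper bound on the powers.

\section{Other families and related divergences}\label{sec:other}

\subsection{Gumbel and Clayton copulas}

The Frank frailty is bounded away from zero. In the other two families it can be arbitrarily small. Some rows are then small in nearly all coordinates, and the thresholds are lower. For the Gumbel family we state the limit in terms of Kendall's tau, $\tau(\theta)=1-1/\theta$.

\begin{theorem}[Gumbel family]\label{thm:gumbel}
Fix $a$, and suppose that $\log\log n/\log m\to\gamma\in[0,\infty]$. Then
\[
\tau(\wth)\toP\max\bigl[\tau(\theta_-),\ \min\{\tau(\theta_0),\gamma(\theta_0-1)\}\bigr].
\]
In particular, the estimator is consistent if and only if $\gamma\geq1/\theta_0$.
\end{theorem}

If $n$ is polynomial in $m$, then $\gamma=0$. The fit then tends to the weakest dependence allowed by $\Theta$, however strong the true dependence is.

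\begin{theorem}[Clayton family]\label{thm:clayton}
Fix $a$, and suppose that $\log n/\log m\to\gamma\in[0,\infty]$. If $\gamma>\max(1,1/\theta_0)$, then $\wth\toP\theta_0$. If $\gamma<\max(1,1/\theta_0)$, then $\wth\toP\theta_-$.
\end{theorem}

\subsection{Comparison with empirical copula weighting}

The $\beta$ estimator of \citet{eguchikato2025}, in the form used by \citet{oz2026}, minimizes~\eqref{eq:V} with $C_n=\widehat C_n$ and with $d\bu$ replaced by $d\widehat C_n(\bu)$. On clean, correctly specified bivariate data with $n=1000$, the latter authors report nearly equal errors for the two measures. In growing dimension the two separate.

\begin{proposition}[Effect of the integration measure]\label{prop:ek}
For the Frank family and a fixed power, the Eguchi--Kato $\beta$ estimator is consistent if $\log n/\sqrt m\to\infty$.
\end{proposition}

By Theorem~\ref{thm:cons}, the Lebesgue estimator with the same pointwise loss is inconsistent throughout the range $\sqrt m\ll\log n\ll m$. Table~\ref{tab:summary} collects the thresholds for the Lebesgue criterion.

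\begin{table}[htbp]\centering\small
\caption{Thresholds for the Lebesgue criterion under (C1)--(C3).}\label{tab:summary}
\begin{tabular}{@{}llll@{}}\toprule
Family & Power & Property & Threshold\\\midrule
Clayton & fixed & consistency & $n=m^{\max(1,1/\theta_0)+o(1)}$\\
Gumbel & fixed & consistency & $\log n=m^{1/\theta_0+o(1)}$\\
Frank & fixed & consistency & $\log n\sim mD_1(a)$\\
Frank & fixed & sandwich normality & $\log n\sim mD_2(a)$\\
Frank & $1\ll a\ll m$, and $a\ll n$ with ranks & consistency & $\log n\sim(2-\pi^2/6)m/a$\\
Frank, ranks & best deterministic sequence & consistency & $m\asymp n\log n$\\\bottomrule
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec:conclusion}

For the Frank family with a fixed power, the consistency and normality results of \citet{oz2026} extend to logarithmic dimension and no further, with different constants. The Gumbel and Clayton families allow polylogarithmic and polynomial dimension for consistency. In the Frank family the power also determines how many coordinates the criterion can accommodate.

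Several questions are not settled here. We do not treat the critical values themselves, except for Gumbel, or identify a nondegenerate limit law between $D_1$ and $D_2$. Theorem~\ref{thm:barrier}(ii) concerns deterministic powers, and Proposition~\ref{prop:ek} gives only a sufficient condition. Normality and growing powers for the Gumbel and Clayton families also remain to be studied.

\appendix
\section{Proofs of the threshold results}\label{sec:proofs}

Positive constants $c,K$ may change from line to line. They may depend on $\Theta$, $\theta_0$, $a_0$ and quantities declared fixed, but not on $n$, $m$ or a varying power. We abbreviate ``with probability tending to one'' by w.h.p. All arguments apply equally along subsequences.

\subsection{Common tools}

The inequality of \citet{harris1960} states that coordinatewise nondecreasing functions are nonnegatively correlated under a product probability measure. The inequality of \citet{vonbahr1965} gives, for independent copies $\xi_i$ of $\xi$ and $1\leq q\leq2$,
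\begin{equation}\label{eq:vbe}
\Bigl\|n^{-1}\sum_i\xi_i-\E\xi\Bigr\|_q\leq4n^{1/q-1}\|\xi\|_q .
\end{equation}

Write $V=V_n^a$ and
\[
A(\theta)=\int C_\theta^{1+a}d\bu,\qquad N(\theta)=\int C_\theta^aC_n\,d\bu,\qquad Z(\theta)=\int C_\theta^a\,d\bu .
\]
These three functions are nondecreasing. Since $V=A-(1+1/a)N$,
\begin{equation}\label{eq:basic}
-KZ\leq-KN\leq V\leq A,\qquad\text{and}\qquad V\leq-N/a\ \text{ wherever }N\geq A .
\end{equation}
We shall use the following exclusion rule repeatedly.
\begin{description}
\item[(E)] Suppose that $\theta'<\theta''$ lie in $\Theta$, $A(\theta'')/A(\theta')\to\infty$, and $N/A\to0$ in probability uniformly on $J\subset[\theta'',\theta_+]$. Then w.h.p.\ $J$ contains no minimizer.
\end{description}
Indeed, w.h.p.\ $V\geq A(\theta'')/2>A(\theta')\geq V(\theta')$ on $J$.

Following \citet{marshall1988}, realize the sample as $U_{ij}=\psi_0(E_{ij}/W_i)$, with independent frailties $W_i$ and standard exponentials $E_{ij}$. Given $\bW=(W_1,\ldots,W_n)$, the columns of $(U_{ij})$ are independent and identically distributed. So are the columns of ranks. In both cases, therefore,
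\begin{equation}\label{eq:product}
\E\Bigl\{\prod_jf(Y_{ij})\Bigm|\bW\Bigr\}=\bigl[\E\{f(Y_{i1})\mid\bW\}\bigr]^m\qquad(f\geq0).
\end{equation}
If we condition only on $(W_i,\bU_i)$, and $U_{ij}=1-t$, then
\begin{equation}\label{eq:binomial}
1-\widehat U_{ij}=\frac{1+X}{n+1},\qquad X\sim\operatorname{Bin}(n-1,t).
\end{equation}

Finally, fix $a$ and put $\zeta=(1+a)/2$. The functions $y^{1+a}-(1+1/a)y^ax+x^{1+a}/a$ and $(x^\zeta-y^\zeta)^2$ are continuous on $[0,\infty)^2$ and homogeneous of degree $1+a$. They are positive off the diagonal and vanish to exactly second order at $x=y>0$. Their ratio is therefore bounded above and below. For any integration measure $\mu$, random or not, a minimizer $\widehat\theta$ consequently satisfies
\begin{equation}\label{eq:oracle}
\|C_{\widehat\theta}^\zeta-C_0^\zeta\|_{L^2(\mu)}\leq K\|C_n^\zeta-C_0^\zeta\|_{L^2(\mu)}
\end{equation}
by the triangle inequality.

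\subsection{Lemmas for the Frank family}

Put $z=z_\theta(\bu)=\prod_jG_\theta(u_j)$ and $g_\theta=G_\theta'(1)=\theta/(e^\theta-1)$. The latter is strictly decreasing in $\theta$. We have
\begin{equation}\label{eq:Cz}
C_\theta=-\theta^{-1}\log(1-p_\theta z)=\E_\theta z^W,\qquad cz\leq C_\theta\leq z .
\end{equation}
The elasticity $d\log C_\theta/d\log z$ increases from $1$ at $z=0$ to $\E_\theta W=1/g_\theta$ at $z=1$. Given $W_i$, the variable $U_{ij}$ has distribution function $G_0^{W_i}$, and so is stochastically at least as large as $G_0$.

Next, $G_\theta(x)\geq x$ and $(\log G_\theta)'\geq g_\theta$. Hence $(1+a)^{-1}\leq\int_0^1G_\theta^a\leq K/a$. The function
\[
r_\theta(x)=\partial_\theta\log G_\theta(x)=\frac{x}{e^{\theta x}-1}-\frac1{e^\theta-1}
\]
is bounded and decreases strictly to $r_\theta(1)=0$. By likelihood ratio ordering, $S_{\theta,a}(x)$ is nonincreasing in $\theta$ and nondecreasing in $a$. The bound $G_\theta(x+y)\geq e^{g_\theta y}G_\theta(x)$ gives the first inequality below, and integration from $t$ to $1$ gives the last:
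\begin{equation}\label{eq:Sbound}
\frac{d}{dt}\log S_{\theta,a}(1-t)\leq\frac{g_\theta a}{e^{g_\theta at}-1}\leq\frac{e^{-g_\theta at/2}}{t},
\qquad S_{\theta,a}(1-t)\geq1-e^{-g_\theta at}.
\end{equation}

Let $\nu_{\theta,a}$ and $\pi_{\theta,a}$ be the probability measures on the cube with densities proportional to $C_\theta^a$ and $z_\theta^a$. The second is a product measure. Define
\[
\Lambda(\theta,a,q)=a\log\int S_{\theta,a}^q\,dG_0,\qquad B(\theta,a)=a\log\int S_{\theta,a}\,dG_\theta .
\]
Then
\begin{equation}\label{eq:identities}
\frac{N(\theta)}{A(\theta)}=\frac{\nu_{\theta,a}(C_n)}{\nu_{\theta,a}(C_\theta)},\qquad
\pi_{\theta,a}(C_n)=\frac1n\sum_i\prod_jS_{\theta,a}(Y_{ij}),\qquad
\pi_{\theta,a}(z_\theta)=e^{(m/a)B(\theta,a)} .
\end{equation}

\begin{lemma}\label{lem:limit}
The functions $B$, $\Lambda$, $\partial_q\Lambda$ and $\partial_q^2\Lambda$ extend continuously to $\Theta\times[a_0,\infty]\times[1/2,2]$, with
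\[
B(\theta,\infty)=-1,\qquad\Lambda(\theta,\infty,q)=-\frac{g_0}{g_\theta}H(q),\qquad H(q)=\int_0^1\frac{1-x^q}{1-x}\,dx .
\]
On this domain $\Lambda(\theta,a,1)-B(\theta,a)$ has the sign of $\theta_0-\theta$. For fixed $\theta'<\theta''$ and $f\in\{1,G_0\}$,
\begin{equation}\label{eq:sep}
\int_0^1G_{\theta''}^af\geq e^{c}\int_0^1G_{\theta'}^af\qquad(a\geq a_0).
\end{equation}
Hence $A(\theta'')/A(\theta')$ and $Z(\theta'')/Z(\theta')$ eventually exceed $e^{cm/2}$, uniformly over $a\leq\bar a=o(m)$.
\end{lemma}

\begin{proof}
As $a\to\infty$, $S_{\theta,a}(1-y/a)\to1-e^{-g_\theta y}$, locally uniformly in $(\theta,y)$. Moreover,
\[
a\int(1-S_{\theta,a}^q)\,dG_0=\int_0^a\{1-S_{\theta,a}(1-y/a)^q\}\,G_0'(1-y/a)\,dy .
\]
By~\eqref{eq:Sbound}, the integrand and its first two $q$-derivatives are bounded by $K\sum_{k=1}^2|\log(1-e^{-cy})|^k$, which is integrable. Dominated convergence gives the extension of $\Lambda$ and its derivatives. The same argument applies to $B$.

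For finite $a$, the sign follows from $\Lambda(\theta,a,1)-B(\theta,a)=a\log(\int G_\theta^aG_0/\int G_\theta^{1+a})$. At infinity the difference is $1-g_0/g_\theta$. The ratio of the integrals in~\eqref{eq:sep} is continuous in $a$, exceeds one and tends to $g_{\theta'}/g_{\theta''}>1$. Replacing $C_\theta$ by $z_\theta$ in $A$ or $Z$ costs at most a factor $K^{1+a}=e^{o(m)}$.
\end{proof}

\begin{lemma}\label{lem:sandwich}
For every nondecreasing $f:[0,1]^m\to[0,1]$,
\[
\pi_{\theta,a}(f)\leq\nu_{\theta,a}(f)\leq\pi_{\theta,Ka}(f).
\]
Fix $\delta,M>0$ and let $\bar a=o(m)$. For large $m$, uniformly in $f$, $\theta$ and $a\leq\bar a$,
\[
\nu_{\theta,a}(f)\leq\pi_{\theta,(1+\delta)a}(f)+e^{-Mm}.
\]
\end{lemma}

\begin{proof}
By the bounds on the elasticity, $C_\theta/z$ is nondecreasing and $C_\theta/z^K$ is nonincreasing. Harris's inequality gives the first display.

Choose $z_*>0$ such that the elasticity is at most $1+\delta$ for $z\leq z_*$ and all $\theta$. Then $\nu_{\theta,a}(\,\cdot\mid z\leq z_*)$ has a nonincreasing density with respect to $\pi_{\theta,(1+\delta)a}$, so Harris's inequality applies again. For any $k\geq1$, Markov's inequality gives
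\[
\nu_{\theta,a}(z>z_*)\leq K^az_*^{-ka}\Bigl(\int G_\theta^{(k+1)a}\Big/\int G_\theta^a\Bigr)^m\leq(Kz_*^{-k})^{a}(K/k)^m .
\]
For a sufficiently large fixed $k$, this is eventually at most $e^{-Mm}$.
\end{proof}

In the next three lemmas all powers are at most $\bar a$, where $\bar a=o(m)$ and, with ranks, also $\bar a=o(n)$. We write $S=S_{\theta,a}$.

\begin{lemma}\label{lem:upper}
Fix $q\in[1/2,1]$. On $\bW$-measurable events of probability tending to one,
\[
\E\{\pi_{\theta,a}(C_n)^q\mid\bW\}\leq n^{1-q}\exp\bigl[(m/a)\{\Lambda(\theta,a,q)+o(1)\}\bigr],
\]
where the $o(1)$ is deterministic and uniform in $\theta$ and $a$.
\end{lemma}

\begin{proof}
Note that $\int S^qdG_0\geq c$. By subadditivity of $x^q$ and~\eqref{eq:product}, it suffices to show that $\E\{S(Y_{i1})^q\mid\bW\}\leq\int S^qdG_0+o(1/a)$. With known margins this follows from stochastic ordering.

With ranks, $\E\{S(\widehat U_{i1})^q\mid\bW,U_{i1}=x\}$ is nonincreasing in $x$. Integrating it against $G_0$ therefore gives an upper bound. Let $f_k=P(W=k)$, and let $\widehat f_k$ be the empirical frequencies of the frailties. By the law of large numbers and Scheff\'e's lemma, $\sum_kk|\widehat f_k-f_k|\toP0$. Also $1-G_0(1-t)^k\leq Kkt$ and $\sum_kf_k\{1-G_0(1-t)^k\}=t$. Hence, for some $\delta_n\to0$, w.h.p.
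\[
n^{-1}\sum_lP(U_{l1}>1-t\mid\bW)\leq(1+\delta_n)t\qquad\text{for all }t .
\]
On this event, given $\bW$ and $U_{i1}=1-t$, the variable $T=1-\widehat U_{i1}$ equals $(1+X)/(n+1)$, where $X$ is a sum of independent indicators with mean at most $(1+\delta_n)nt$. Thus $\E(T-t)_+\leq\delta_nt+1/n+\sqrt{2t/n}$. By~\eqref{eq:Sbound},
\[
S(1-T)^q-S(1-t)^q\leq\min\{1,\,e^{-cat}(T-t)_+/t\}.
\]
Using $\min(1,y)\leq\sqrt y$ for the term arising from $1/n$, the conditional mean is at most $e^{-cat/2}\{\delta_n+3(nt)^{-1/2}\}$. Its integral against $G_0$ is at most $(K/a)(\delta_n+\sqrt{a/n})=o(1/a)$.
\end{proof}

\begin{lemma}\label{lem:lower}
Fix $\theta$ and $q\in(1,2]$, and let $a=a_n$ satisfy
\[
(q-1)\log n\geq(m/a)\{\Lambda(\theta,a,q)-q\Lambda(\theta,a,1)+c\}.
\]
Then $\pi_{\theta,a}(C_n)\geq\exp[(m/a)\{\Lambda(\theta,a,1)-o_P(1)\}]$.
\end{lemma}

\begin{proof}
Let $\xi_i=\ind(W_i=1)\prod_jS(U_{ij})$, so that $\E\xi_i^q=P(W=1)e^{(m/a)\Lambda(\theta,a,q)}$. By~\eqref{eq:vbe} and $m/a\to\infty$, the average $\bar\xi$ satisfies $\bar\xi/\E\xi_1\toP1$. This settles the case of known margins.

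With ranks, put $\Delta_i=\sum_j\{\log S(U_{ij})-\log S(\widehat U_{ij})\}_+$. Condition as in~\eqref{eq:binomial} and write $T=1-\widehat U_{ij}$. By~\eqref{eq:Sbound}, the $j$th term is at most $e^{-caT}(t-T)_+/T$. It vanishes for $t\leq1/(n+1)$. For larger $t$ and $a\leq n$, the binomial law gives
\[
\|T-t\|_2\leq K\sqrt{t/n},\qquad\|1/T\|_4\leq K/t,\qquad\|e^{-caT}\|_4\leq e^{-c'at}.
\]
The middle bound uses $\E\prod_{k=1}^4(X+k)^{-1}\leq(nt)^{-4}$. By H\"older's inequality, the $j$th term has conditional mean at most $Ke^{-c'at}(nt)^{-1/2}$. Integrating over the row gives
\[
\E(\xi_i\Delta_i)\leq K(m/a)\sqrt{a/n}\;\E\xi_1 .
\]
Jensen's inequality now yields
\[
\pi_{\theta,a}(\widehat C_n)\geq n^{-1}\sum_i\xi_ie^{-\Delta_i}\geq\bar\xi\exp\Bigl(-\sum_i\xi_i\Delta_i\Big/\sum_i\xi_i\Bigr)=\bar\xi\,e^{-o_P(m/a)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:uniform}
Fix a compact interval $J\subset\Theta$, a number $q\in[1/2,1]$ and a continuous function $\varrho:[a_0,\infty]\to[0,\infty)$ such that
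\begin{equation}\label{eq:gap}
\Lambda(\theta,a,q)+(1-q)\varrho(a)<qB(\theta,a)\qquad\text{on }J\times[a_0,\infty].
\end{equation}
Then $N/A\toP0$ uniformly over $\theta\in J$ and the powers $a\leq\bar a$ with $(1-q)\log n\leq(1-q)(m/a)\varrho(a)$.
\end{lemma}

\begin{proof}
By compactness, the gap in~\eqref{eq:gap} is at least $4\beta$ for some $\beta>0$. Cover the pairs $(\theta,a)$ concerned by cells $[\theta',\theta'+\delta]\times[a',(1+\delta)a']$. Here $\theta'$ runs over a finite grid in $J$, and $a'=a_0(1+\delta)^l\leq\bar a$. Put $b=(1+\delta)^2a'$.

The functions $B$ and $\varrho$ are bounded and uniformly continuous in $(\theta,1/a)$. We may therefore fix $\delta$ so small that, in every cell,
\[
(b/a)\varrho(a)\leq\varrho(b)+\beta,\qquad(b/a)B(\theta,a)\geq B(\theta',b)-\beta .
\]
Lemma~\ref{lem:sandwich}, \eqref{eq:identities} and the monotonicity of $S_{\theta,a}$ give, throughout the cell,
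\[
\nu_{\theta,a}(C_\theta)\geq c\,e^{(m/b)\{B(\theta',b)-\beta\}},\qquad\nu_{\theta,a}(C_n)\leq\pi_{\theta',b}(C_n)+e^{-Mm}.
\]
For a cell containing one of the pairs concerned, Lemma~\ref{lem:upper} and Markov's inequality give, on the event in that lemma,
\[
P\bigl[\pi_{\theta',b}(C_n)>e^{(m/b)\{B(\theta',b)-2\beta\}}\bigm|\bW\bigr]\leq e^{(m/b)\{-4\beta+(1-q)\beta+2q\beta+o(1)\}}\leq e^{-\beta m/b}.
\]
The values $m/b$ form a geometric progression whose smallest term tends to infinity. The sum of these probabilities over the cells therefore tends to zero. Taking $M>(\sup|B|+2\beta)/a_0$, we obtain w.h.p.\ $N/A\leq Ke^{-\beta m/b}$ in every cell.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cons}}

Put $d(a)=aD_1(a)=\partial_q\Lambda(\theta_0,a,1)-\Lambda(\theta_0,a,1)$. By Lemma~\ref{lem:limit}, $d$ extends continuously to infinity, with
\[
d(\infty)=H(1)-H'(1)=1-(\pi^2/6-1).
\]
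This proves (iii), and shows that $c\leq d\leq K$ on $[a_0,\infty]$.

For (ii), the powers concerned satisfy $a\leq Km/\log n=o(m)$. Take $\varrho=(1-\eta)d$. The function
\[
q\longmapsto\Lambda(\theta_0,a,q)+(1-q)\varrho(a)-qB(\theta_0,a)
\]
vanishes at $q=1$. Its derivative there is $\eta d(a)\geq c$, and its second derivative is uniformly bounded. Hence~\eqref{eq:gap} holds at $\theta_0$ for some fixed $q<1$. By continuity it holds on $[\theta_0-\varepsilon,\theta_0+\varepsilon]$ for some small $\varepsilon>0$. On $[\theta_0+\varepsilon,\theta_+]$ it holds with $q=1$, by Lemma~\ref{lem:limit}. Lemma~\ref{lem:uniform} and rule (E), with $\theta'=\theta_0-2\varepsilon$, exclude $[\theta_0-\varepsilon,\theta_+]$ for all these powers at once.

For (i), fix a small $\varepsilon>0$. Lemma~\ref{lem:uniform} with $q=1$ and rule (E) exclude $[\theta_0+\varepsilon,\theta_+]$. Put $\theta_2=\theta_0-\varepsilon$. Expanding at $q=1$ as above, we can fix $q>1$, and then $\theta_1\in(\theta_2,\theta_0)$, such that
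\[
\Lambda(\theta_1,a,q)-q\Lambda(\theta_1,a,1)+c\leq(q-1)(1+\eta)d(a)\qquad\text{for all }a .
\]
Thus Lemma~\ref{lem:lower} applies at $\theta_1$. By Lemma~\ref{lem:sandwich},
\[
\nu_{\theta_1,a}(C_n)\geq e^{(m/a)\{\Lambda(\theta_1,a,1)-o_P(1)\}},\qquad
\nu_{\theta_1,a}(C_{\theta_1})\leq e^{(m/a)B(\theta_1,(1+\delta)a)/(1+\delta)}+e^{-Mm}.
\]
Since $\Lambda(\theta_1,a,1)\geq B(\theta_1,a)+c$, a small $\delta$ and a large $M$ give $N(\theta_1)\geq A(\theta_1)$ w.h.p. Moreover, \eqref{eq:Cz}, Lemma~\ref{lem:lower} and Lemma~\ref{lem:upper} with $q=1$ give
\[
N(\theta_1)\geq e^{-o_P(m)}\Bigl(\int G_{\theta_1}^aG_0\Bigr)^m,\qquad N(\theta_2)\leq e^{o_P(m)}\Bigl(\int G_{\theta_2}^aG_0\Bigr)^m .
\]
By~\eqref{eq:basic} and~\eqref{eq:sep}, w.h.p.\ $V(\theta_1)\leq-N(\theta_1)/a<-KN(\theta_2)\leq V(\theta)$ for all $\theta\leq\theta_2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:norm}}

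Put $h_\theta=S_{\theta,a}/\int S_{\theta,a}dG_0$ and $\alpha_\theta=(\int G_\theta^aG_0)^m$, so that
\[
\int_{\bu\geq\bx}z_\theta^a\,d\bu=\alpha_\theta\prod_jh_\theta(x_j).
\]
By~\eqref{eq:Cz}, $\log(C_\theta/z)$ is a smooth function of $(\theta,z)\in\Theta\times[0,1]$. The $\theta$-derivatives of $r_\theta$ are bounded, and the elasticity is at least one. Hence
\begin{equation}\label{eq:deriv}
|\partial_\theta^k\log C_\theta|\leq Km^k,\quad|\partial_\theta^{k-1}w_\theta|\leq Km^kz_\theta^a\quad(1\leq k\leq3),\qquad s_\theta\geq\Bigl\{\sum_jr_\theta(u_j)-K\Bigr\}_+ .
\end{equation}

\emph{The variance.} By Chebyshev's inequality, under the product measure with density $z_\theta^az_0/\alpha_\theta$, each $s_\vartheta$ exceeds $cm$ with probability tending to one, uniformly in $\theta$ and $\vartheta$. Therefore
\begin{equation}\label{eq:hess}
\int z_\theta^az_0\,s_\theta s_\vartheta\,d\bu\asymp m^2\alpha_\theta,\qquad\text{and in particular}\quad I\asymp m^2\alpha_0 .
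\end{equation}
Since $h$ is decreasing, stochastic ordering gives $\|\varphi(\bU_1)\|_q\leq Km\alpha_0e^{m\kappa(q)/q}$ for $q\geq1$. Conversely, \eqref{eq:deriv} gives
\[
\varphi(\bx)\geq c\alpha_0\Bigl\{\sum_j\bar r(x_j)-K\Bigr\}\prod_jh(x_j),\qquad\bar r(x)=\int_x^1G_0^ar_0\Big/\int_x^1G_0^a>0 .
\]
Thus $\E\{\varphi(\bU_1)\ind(W_1=1)\prod_jh(U_{1j})\}\geq cm\alpha_0e^{m\kappa(2)}$ for large $m$. The Cauchy--Schwarz inequality yields $\|\varphi(\bU_1)\|_2\asymp m\alpha_0e^{m\sigma/2}$.

The mean of $\varphi(\bU_1)$ is $O(m\alpha_0)$. The correction in~\eqref{eq:rankif} is uniformly $O(m^2\alpha_0)$, because $\partial C_0/\partial u_j\leq K\prod_{k\neq j}G_0(u_k)$. In both cases,
\begin{equation}\label{eq:Sigma}
\Sigma_m\sim I^{-2}\|\varphi(\bU_1)\|_2^2\asymp m^{-2}e^{m\sigma}.
\end{equation}

\emph{The effect of ranks.} Let $\delta_n=2\sqrt{m/n}$, so that $m\delta_n\to0$. By the Dvoretzky--Kiefer--Wolfowitz inequality, w.h.p.\ $\max_{i,j}|\widehat U_{ij}-U_{ij}|\leq\delta_n$. On this event
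\[
|\widehat C_n(\bu)-C_n^*(\bu)|\leq C_n^*(\bu+\delta_n)-C_n^*(\bu-\delta_n),
\]
where every coordinate is shifted and distribution functions are extended outside the cube. Since $C_0$ is a Lipschitz function of $z_0$, the integral of the right side against $z_\theta^a$ has mean at most
\[
K\Bigl[\Bigl\{\int G_\theta^aG_0(\cdot+\delta_n)\Bigr\}^m-\Bigl\{\int G_\theta^aG_0(\cdot-\delta_n)\Bigr\}^m\Bigr]\leq Km\delta_n\alpha_\theta .
\]
Both $\log z_\theta$ and $\log\alpha_\theta$ are $Km$-Lipschitz in $\theta$. A grid of mesh $1/m$ therefore gives
\begin{equation}\label{eq:rankerr}
\sup_\theta\alpha_\theta^{-1}\int z_\theta^a|\widehat C_n-C_n^*|\,d\bu=O_P(m^{5/2}n^{-1/2}).
\end{equation}

\emph{Localization.} Fix a finite $\rho'\in(D_1,\rho)$. There are $q\in(1,2]$ and a compact neighborhood $J$ of $\theta_0$ such that $\log\int h_\theta^qdG_0\leq(q-1)\rho'-c$ on $J$. Let $f_\theta$ be $w_\theta$ or $\partial_\theta w_\theta$. Then $\alpha_\theta^{-1}\int f_\theta(C_n^*-C_0)$ and its $\theta$-derivative are centered averages of independent terms bounded by $Km^3\prod_jh_\theta(U_{ij})$. By~\eqref{eq:vbe}, their absolute means are $O(e^{-cm})$ uniformly on $J$. Integrating the derivative and using~\eqref{eq:rankerr}, we obtain
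\begin{equation}\label{eq:unifdev}
\sup_{\theta\in J}\alpha_\theta^{-1}\Bigl|\int f_\theta(C_n-C_0)\,d\bu\Bigr|=O_P(e^{-cm}).
\end{equation}
By Theorem~\ref{thm:cons}, w.h.p.\ $\wth$ lies in the interior of $J$ and is a root of $\Psi_n(\theta)=\int w_\theta(C_n-C_\theta)$. Write $C_\theta-C_0=\int_{\theta_0}^\theta C_\vartheta s_\vartheta\,d\vartheta$. The integrand is nonnegative, and $C_\vartheta\geq cz_0$ when $|\vartheta-\theta_0|\leq1/m$. By~\eqref{eq:hess},
\[
\Bigl|\int w_\theta(C_\theta-C_0)\,d\bu\Bigr|\geq cm^2\alpha_\theta\min(|\theta-\theta_0|,1/m).
\]
Together with~\eqref{eq:unifdev}, this proves $\wth-\theta_0=O_P(e^{-cm})$.

\emph{The limit.} By~\eqref{eq:unifdev}, $\Psi_n'(\theta_0)=-I\{1+o_P(1)\}$. For $|\theta-\theta_0|\leq1/m$, \eqref{eq:deriv} and~\eqref{eq:rankerr} give $|\Psi_n''(\theta)|\leq Km^3\int z_0^a(C_n+z_0)=O_P(m^3\alpha_0)$. Taylor's formula and~\eqref{eq:rankerr} yield
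\[
\wth-\theta_0=\frac{1+o_P(1)}{I}\Bigl[\frac1n\sum_i\{\varphi(\bU_i)-\E\varphi(\bU_1)\}+O_P(m^{7/2}n^{-1/2}\alpha_0)\Bigr].
\]
By~\eqref{eq:Sigma}, the remainder is negligible after multiplication by $\sqrt{n/\Sigma_m}$.

For finite $\rho$, put $F(q)=\{\kappa(q)+\rho\}/q$. Then $F'(2)=(D_2-\rho)/4$, and
\[
\frac{n^{1/q}\|\varphi(\bU_1)\|_q}{n^{1/2}\|\varphi(\bU_1)\|_2}\leq e^{m\{F(q)-F(2)+o(1)\}}.
\]
If $\rho>D_2$, this ratio tends to zero for some $q>2$, which is Lyapunov's condition. For $\rho=\infty$ the same holds with $q=3$. If $\rho<D_2$, the ratio tends to zero for some $q\in(1,2)$. Then~\eqref{eq:vbe} shows that the standardized sum tends to zero. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:barrier}}

In (i), $a_n\to\infty$, $a_n=o(m)$ and $\log n\geq m/a_n$. Also $a_n=o(n)$ if $m=o(n\log n)$. Since $2-\pi^2/6<1$, Theorem~\ref{thm:cons} applies.

For (ii), pass to a subsequence along which $a/n\to\lambda\in[0,\infty]$ and $m/a$ has a limit in $[0,\infty]$. This subsequence does not depend on $\theta_0$. If $\lambda=0$, then $a\log n/m\to0$, and Theorem~\ref{thm:cons}(ii) gives inconsistency at every interior point. For the other cases we need a second exclusion rule.
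\begin{description}
\item[(E$'$)] Suppose that $a\to\infty$, $a=o(m)$ and w.h.p.\ $N(\theta_1)\geq A(\theta_1)$. Then, for each fixed $\theta_2<\theta_1$, w.h.p.\ $[\theta_-,\theta_2]$ contains no minimizer.
\end{description}
Indeed, Lemma~\ref{lem:sandwich} gives $A/Z\geq ce^{-Km/a}=e^{-o(m)}$. By~\eqref{eq:basic} and Lemma~\ref{lem:limit}, $V(\theta_1)\leq-e^{-o(m)}Z(\theta_1)<-KZ(\theta_2)\leq V(\theta)$ for $\theta\leq\theta_2$.

\emph{The case $0<\lambda<\infty$.} We claim that, for each fixed $\theta$,
\begin{equation}\label{eq:discrete}
\frac nm\log\pi_{\theta,a}(\widehat C_n)\toP L(\theta,\lambda):=g_0\sum_{k\geq1}\log(1-e^{-\lambda g_\theta k}).
\end{equation}
Let $Q_i=n+1-R_{i1}$ be the rank from the top. Given $\bW$, the rows appear from the top in increasing order of $E_{l1}/W_l$. They are thus drawn without replacement, with probabilities proportional to $W_l$. We have $n^{-1}\sum_lW_l\toP1/g_0$ and $\max_lW_l=o_P(n)$. For fixed $k$, $S\{1-k/(n+1)\}\to1-e^{-\lambda g_\theta k}$.

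At each draw, row $i$, if still present, is chosen with probability at least $1/\sum_lW_l$. Hence $Q_i$ is stochastically smaller than a geometric variable with that success probability. For fixed $q\in(0,1)$ and $k_0$ it follows that, uniformly in $i$,
\[
n\,\E\{1-S(\widehat U_{i1})^q\mid\bW\}\geq g_0\sum_{k\leq k_0}\{1-(1-e^{-\lambda g_\theta k})^q\}-o_P(1).
\]
Apply~\eqref{eq:product} and Markov's inequality to $\pi_{\theta,a}(\widehat C_n)^q$, and use $\log n=o(m/n)$. This bounds the left side of~\eqref{eq:discrete} above by $-1/q$ times the right side of the last display. Letting $q\downarrow0$ and $k_0\to\infty$ proves the upper half of~\eqref{eq:discrete}.

For the lower half, take the first row with $W_i=1$, which exists w.h.p. For this row,
\[
P(Q_i=k\mid\bW)\leq1\Big/\max\Bigl\{n-k+1,\ \sum_lW_l-(k-1)\max_lW_l\Bigr\}.
\]
So $nP(Q_i=k\mid\bW)$ is always at most $k$, and is at most $g_0+o_P(1)$ for fixed $k$. By~\eqref{eq:Sbound}, $-\log S\{1-k/(n+1)\}\leq Ke^{-ck}$. Hence $\log S(\widehat U_{i1})$ has conditional mean at least $\{L(\theta,\lambda)-o_P(1)\}/n$ and conditional second moment at most $K/n$. Chebyshev's inequality over the conditionally independent columns gives $\sum_j\log S(\widehat U_{ij})\geq(m/n)\{L(\theta,\lambda)-o_P(1)\}$. Retaining only this row in~\eqref{eq:identities} proves~\eqref{eq:discrete}.

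By Lemma~\ref{lem:limit}, $(n/m)\log\pi_{\theta,a}(z_\theta)\to-1/\lambda$ uniformly in $\theta$. With $x=\lambda g_0$, expanding the logarithm gives
\[
\lambda L(\theta_0,\lambda)+1=1-\sum_{j\geq1}\frac{x}{j(e^{jx}-1)} .
\]
The right side is strictly increasing in $x$, so it vanishes for at most one $\theta_0$. Suppose that it does not vanish. We use the continuity of $L$, and take $\varepsilon$ and $\delta$ small.

If it is negative, apply~\eqref{eq:discrete} in the bounds
\[
\nu_{\theta,a}(\widehat C_n)\leq\pi_{\theta_0-\varepsilon,(1+\delta)a}(\widehat C_n)+e^{-m},\qquad\nu_{\theta,a}(C_\theta)\geq c\,\pi_{\theta,a}(z_\theta)\qquad(\theta\geq\theta_0-\varepsilon).
\]
They give $N/A\toP0$ uniformly for $\theta\geq\theta_0-\varepsilon$, so (E) proves inconsistency. If it is positive, use at $\theta_1=\theta_0+2\varepsilon$ the bounds
\[
\nu_{\theta_1,a}(\widehat C_n)\geq\pi_{\theta_1,a}(\widehat C_n),\qquad\nu_{\theta_1,a}(C_{\theta_1})\leq\pi_{\theta_1,(1+\delta)a}(z_{\theta_1})+e^{-m}.
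\]
They give $N(\theta_1)\geq A(\theta_1)$ w.h.p., so (E$'$) proves inconsistency.

\emph{The case $\lambda=\infty$ and $m/a\to\infty$.} Each column of ranks is a permutation. The arithmetic--geometric mean inequality and~\eqref{eq:Sbound} give, for every sample,
\[
\log\pi_{\theta_+,a}(\widehat C_n)\geq\frac mn\sum_{k=1}^n\log S_{\theta_+,a}\Bigl(1-\frac k{n+1}\Bigr)\geq-K\frac mne^{-ca/n}=-o(m/a).
\]
Also $\nu_{\theta_+,a}(C_{\theta_+})\leq\pi_{\theta_+,Ka}(z_{\theta_+})\leq e^{-cm/a}$. Thus $N(\theta_+)\geq A(\theta_+)$ eventually, and (E$'$) gives $\wth\to\theta_+$.

\emph{The case $\lambda=\infty$ with $\ell=m/a$ bounded.} We show that eventually $V'<0$ on $\Theta$ for every sample, so that $\wth=\theta_+$. Writing $\nu=\nu_{\theta,a}$, the inequality $V'(\theta)<0$ is equivalent to
\begin{equation}\label{eq:goal}
\nu\{s_\theta(1-\widehat C_n)\}<\nu\{s_\theta(1-C_\theta)\}.
\end{equation}
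Put $y_j=-\log G_\theta(u_j)$ and $y=\sum_jy_j=y'+y''$, where $y'$ is the sum over $j\leq m/2$. Let $R=r_\theta\circ\psi_\theta$. Differentiating $\log G_\theta(C_\theta)=\sum_j\log G_\theta(u_j)$ in $\theta$ gives
\[
\frac{\theta C_\theta}{e^{\theta C_\theta}-1}\,s_\theta=\sum_jR(y_j)-R(y).
\]
Here $R(0)=0$ and $R'(t)=x/(1-e^{-\theta x})-1/\theta$ at $x=\psi_\theta(t)$. The $x$-derivative of this expression is bounded above and away from zero, so $-R''(t)\asymp|\psi_\theta'(t)|\asymp e^{-t}$. By concavity, $\sum_jR(y_j)$ lies between $R(y')+R(y'')$ and $R'(0)y$. Therefore
\[
ce^{-y}y'y''\leq s_\theta\leq Ky^2 .
\]
Under $\pi_{\theta,b}$ the $y_j$ are independent, with density within constant factors of the exponential density of rate $b+1$. By Lemma~\ref{lem:sandwich} and Chebyshev's inequality, $y'$ and $y''$ both lie in $[c\ell,K\ell]$ with $\nu$-probability tending to one. Since $1-C_\theta\geq1-e^{-y}$, the right side of~\eqref{eq:goal} is at least $c\ell^3$.

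The margins of $\widehat C_n$ give
\[
1-\widehat C_n(\bu)\leq2\sum_j(1-u_j)\ind\{1-u_j>1/(n+1)\}\leq K\sum_jy_j\ind(y_j>c/n).
\]
The function $y^2\sum_jy_j\ind(y_j>c/n)$ is nonincreasing in $\bu$. By Lemma~\ref{lem:sandwich} and truncation, its $\nu$-mean is at most its $\pi_{\theta,a}$-mean. With norms taken under $\pi_{\theta,a}$, the left side of~\eqref{eq:goal} is thus at most
\[
Km\|y\|_4^2\,\|y_1\ind(y_1>c/n)\|_2=o(\ell^3),
\]
because $a/n\to\infty$. All bounds are uniform in $\theta$, which proves~\eqref{eq:goal}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gumbel}}

For this proof and the next, put $M_n=\int C_n\,d\bu=n^{-1}\sum_i\prod_j(1-Y_{ij})$. Harris's inequality and $C_\theta\leq1$ give
\begin{equation}\label{eq:M}
Z(\theta)M_n\leq N(\theta)\leq M_n .
\end{equation}
For $l\neq i$ we have $P(U_{l1}<U_{i1}\mid\bW)=W_i/(W_i+W_l)$. Hence
\[
\E(U_{i1}\mid\bW)=\E\Bigl(\frac{W_i}{W_i+W_l}\Bigm|W_i\Bigr),\qquad
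\E(\widehat U_{i1}\mid\bW)=\frac1{n+1}\Bigl(1+\sum_{l\neq i}\frac{W_i}{W_i+W_l}\Bigr).
\]
W.h.p.\ at least half of the frailties are below a fixed constant. On that event, by~\eqref{eq:product},
\begin{equation}\label{eq:rowbound}
\E\Bigl\{\prod_j(1-Y_{ij})\Bigm|\bW\Bigr\}\leq e^{-m\E(Y_{i1}\mid\bW)},\qquad\E(Y_{i1}\mid\bW)\geq c\min(W_i,1).
\end{equation}

\emph{The size of $M_n$.} For the Gumbel family put $k=\min(\log n,m^{1/\theta_0})$ and $v=k^{1-\theta_0}$. Then $v\to0$, $mv\geq k$, and
\[
mv=m^{1/\theta_*+o(1)},\qquad1/\theta_*=1-(\theta_0-1)\min(\gamma,1/\theta_0).
\]
Use $e^{-tw}P(W\leq w)\leq\E e^{-tW}\leq P(W\leq w)+e^{-tw}$ with $t=x^{\theta_0}$. This gives
\[
P(W\leq x^{1-\theta_0}/2)\leq e^{-x/2},\qquad P(W\leq2x^{1-\theta_0})\geq e^{-x}-e^{-2x}.
\]
Taking $x=4k$, we get $P(W\leq cv)\leq e^{-2k}$. If $k=\log n$, then w.h.p.\ no frailty is that small. Otherwise $k=mv$, and the fraction of such rows is $O_P(e^{-2mv})$. Applying~\eqref{eq:rowbound} to the remaining rows gives $M_n=O_P(e^{-cmv})$.

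Taking $x=k/2$, we get $f:=P(W\leq Kv)\geq e^{-k/2}/2$. Thus $nf\to\infty$, and w.h.p.\ at least $nf/2$ rows have $W_i\leq Kv$. Now
\[
\E\{-\log(1-U_{ij})\mid W_i\}=\int_0^1\frac{1-e^{-W_i(-\log x)^{\theta_0}}}{1-x}\,dx\leq KW_i .
\]
In~\eqref{eq:binomial} we have $\E(1+X)^{-1}\leq(nt)^{-1}$. By Jensen's inequality, passing to ranks adds at most $1/n=o(v)$ to this mean. By Markov's inequality, the average of $-\sum_j\log(1-Y_{ij})$ over the rows with $W_i\leq Kv$ is $O_P(mv)$. Jensen's inequality then gives $M_n\geq(f/2)e^{-O_P(mv)}$. Altogether,
\begin{equation}\label{eq:Mrate}
-\log M_n=m^{1/\theta_*+o_P(1)}.
\end{equation}

\emph{The minimizer.} Under Lebesgue measure, $m^{-1}\sum_j(-\log u_j)^\theta$ tends to $\Gamma(1+\theta)$, and its lower deviations have exponentially small probability. For fixed $\theta>1$ and $b>0$ this gives
\begin{equation}\label{eq:gint}
\log\int C_\theta^b\,d\bu=-\{b+o(1)\}\{m\Gamma(1+\theta)\}^{1/\theta}.
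\end{equation}
Let $\theta^\dagger=\max(\theta_*,\theta_-)$. By~\eqref{eq:M}, \eqref{eq:Mrate} and~\eqref{eq:gint}, $N/A\leq M_n/A(\theta^\dagger+\varepsilon)\toP0$ on $[\theta^\dagger+\varepsilon,\theta_+]$. Rule (E), with $\theta'=\theta^\dagger$, excludes that interval.

If $\theta_*>\theta_-$, take any $\theta_-\leq\theta_2<\theta_1<\theta_*$. The same three displays give
\[
\log N(\theta_1)\geq-\{a+o_P(1)\}\{m\Gamma(1+\theta_1)\}^{1/\theta_1}.
\]
So w.h.p.\ $N(\theta_1)\geq A(\theta_1)$, and $N(\theta_1)/Z(\theta_2)\toP\infty$. By~\eqref{eq:basic}, w.h.p.\ no minimizer lies in $[\theta_-,\theta_2]$. Hence $\wth\toP\theta^\dagger$, which is the assertion. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:clayton}}

Put $\omega_\theta=\max(1,1/\theta)$ and $t_\theta=\sum_j(u_j^{-\theta}-1)$, so that $C_\theta=(1+t_\theta)^{-1/\theta}$. Outside a set of Lebesgue measure $e^{-cm}$ we have $t_\theta\geq cm$. Together with $C_\theta\leq\min_ju_j$, this gives $\int C_\theta^{1+a}\leq Km^{-(1+a)\omega_\theta}$. For $0<b<\min(1,1/\theta)$, subadditivity gives $\int t_\theta^b\leq Km$. Hence, for every $\varepsilon>0$, $t_\theta\leq m^{\max(1,\theta)+\varepsilon}$ on a set of measure tending to one. Therefore $A(\theta)=m^{-(1+a)\omega_\theta+o(1)}$.

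\emph{Separation.} For fixed $\theta'<\theta''$ we claim that
\begin{equation}\label{eq:csep}
A(\theta'')-A(\theta')\geq\int(C_{\theta''}^\zeta-C_{\theta'}^\zeta)^2d\bu\geq m^{-(1+a)\omega_{\theta''}-o(1)}.
\end{equation}
The first inequality holds pointwise. If $\theta'<1$, then $\omega_{\theta'}>\omega_{\theta''}$, and the second follows from the triangle inequality.

Suppose that $\theta'\geq1$, and put $x=m^{-1-\varepsilon}$. For $j<k$, consider the set on which $u_j,u_k\in[x,2x]$ and $\sum_{l\neq j,k}u_l^{-1}\leq m^{1+\varepsilon/2}$. For large $m$ these sets are disjoint, with total measure at least $cm^{-2\varepsilon}$. On each of them,
\[
C_\theta=\{1+o(1)\}(u_j^{-\theta}+u_k^{-\theta})^{-1/\theta},\qquad\theta\in\{\theta',\theta''\}.
\]
Since $u_j/u_k\in[1/2,2]$, this gives $C_{\theta''}^\zeta-C_{\theta'}^\zeta\geq cx^\zeta$. As $\varepsilon$ is arbitrary, \eqref{eq:csep} follows.

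\emph{The case $\gamma<\omega_0$.} Since $P(W\leq w)\leq Kw^{1/\theta_0}$, w.h.p.\ $\min_iW_i\geq n^{-\theta_0}/\log n$. In addition to~\eqref{eq:rowbound}, we have $\widehat U_{i1}\geq1/(n+1)$ and, by Jensen's inequality, $\E(U_{i1}\mid\bW)\geq(1+1/W_i)^{-1/\theta_0}$. In both cases, w.h.p.
\[
\min_i\E(Y_{i1}\mid\bW)\geq cn^{-1/\omega_0}/\log n .
\]
By~\eqref{eq:M} and~\eqref{eq:rowbound}, $\sup_\theta|V-A|\leq KM_n=O_P(e^{-m^c})$. By~\eqref{eq:csep}, $A(\theta_-+\varepsilon)-A(\theta_-)\geq m^{-K}$. Hence $\wth\toP\theta_-$.

\emph{The case $\gamma>\omega_0$.} Choose $\eta>0$ with $\omega_0+4\eta<\gamma$. Put $\delta=m^{-\eta}$ and $\lambda=\delta^2m^{-\omega_0}$, so that $n\delta\lambda\geq n^c$. By Bernstein's inequality, a binomial proportion with mean $p$, based on $n$ or $n-1$ trials, is within $\delta p+\lambda$ of $p$ except with probability $O(e^{-n^{c}})$. We claim that, for each $\bu$ with $t_0(\bu)\geq cm$,
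\begin{equation}\label{eq:relative}
|C_n(\bu)-C_0(\bu)|\leq K\delta\{C_0(\bu)+m^{-\omega_0}\}
\end{equation}
except with probability $O(e^{-n^c})$. With known margins this is immediate.

With ranks, it is also immediate if $\min_ju_j\leq\delta m^{-\omega_0}$, since $\widehat C_n$ and $C_0$ are both at most $2\min_ju_j$. Otherwise $\lambda\leq\delta u_j$ for all $j$. By~\eqref{eq:binomial} and a union bound, $|\widehat U_{ij}-U_{ij}|\leq\delta U_{ij}+2\lambda$ for all $i,j$, except with probability $O(e^{-n^c})$. On this event
\[
C_n^*(\bu^-)\leq\widehat C_n(\bu)\leq C_n^*(\bu^+),\qquad u_j^\pm=\min\{(1\pm4\delta)u_j,1\}.
\]
Also $|t_0(\bu^\pm)-t_0(\bu)|\leq K\delta\{t_0(\bu)+m\}\leq K\delta\,t_0(\bu)$, so $C_0(\bu^\pm)=\{1+O(\delta)\}C_0(\bu)$. Bernstein's inequality at $\bu^\pm$ now proves~\eqref{eq:relative}.

Since $(x^\zeta-y^\zeta)^2\leq|x^{1+a}-y^{1+a}|$, integration gives
\[
\E\int(C_n^\zeta-C_0^\zeta)^2d\bu\leq Km^{-(1+a)\omega_0-\eta}.
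\]
By~\eqref{eq:csep} and monotonicity in $\theta$, $\int(C_\theta^\zeta-C_0^\zeta)^2\geq m^{-(1+a)\omega_0-o(1)}$ uniformly for $|\theta-\theta_0|\geq\varepsilon$. Inequality~\eqref{eq:oracle} proves consistency. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:ek}}

Eventually $m\leq(\log n)^2$. Ranking preserves coordinatewise order, so $\widehat C_n(\widehat{\bU}_i)=C_n^*(\bU_i)$. By Hoeffding's inequality conditional on $\bU_i$ and a union bound, w.h.p.
\[
\max_{i,j}|\widehat U_{ij}-U_{ij}|\leq n^{-1/3},\qquad\max_i|\widehat C_n(\widehat{\bU}_i)-C_0(\bU_i)|\leq n^{-1/3}.
\]
Copulas are $1$-Lipschitz in each coordinate, so $|C_\theta(\widehat{\bU}_i)-C_\theta(\bU_i)|\leq mn^{-1/3}$ for all $\theta$. Apply~\eqref{eq:oracle} with $d\mu=d\widehat C_n$. The Eguchi--Kato minimizer $\widehat\theta$ then satisfies
\begin{equation}\label{eq:ekfit}
\frac1n\sum_i\{C_{\widehat\theta}(\bU_i)^\zeta-C_0(\bU_i)^\zeta\}^2=O_P(n^{-1/4}).
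\end{equation}

The event $W_i=k:=\lceil\sqrt m\,\rceil$ has probability at least $e^{-K\sqrt m}$. Conditionally on it, $-\log G_0(U_{ij})=E_{ij}/k$. These variables have maximum $o_P(1)$ and sum $\{1+o_P(1)\}\sqrt m$. Since $\log G_\theta(x)/\log G_0(x)\to g_\theta/g_0$ as $x\uparrow1$, \eqref{eq:Cz} gives
\[
\log C_\theta(\bU_i)=-\{g_\theta/g_0+o_P(1)\}\sqrt m,\qquad\theta\in\{\theta_0-\varepsilon,\theta_0,\theta_0+\varepsilon\}.
\]
The three values of $g_\theta$ are distinct, and $C_\theta$ is monotone in $\theta$. With probability at least $e^{-K\sqrt m}$, a given row therefore satisfies
\[
\inf_{|\theta-\theta_0|\geq\varepsilon}|C_\theta(\bU_i)^\zeta-C_0(\bU_i)^\zeta|\geq e^{-K\sqrt m}.
\]
As $e^{-K\sqrt m}=n^{-o(1)}$, w.h.p.\ a fraction $n^{-o(1)}$ of the rows do so. If $|\widehat\theta-\theta_0|\geq\varepsilon$, the left side of~\eqref{eq:ekfit} is then at least $n^{-o(1)}$. Hence $P(|\widehat\theta-\theta_0|\geq\varepsilon)\to0$. \hfill$\square$

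\end{document}
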